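\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Vb}{\bar V}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Geometric Classification of the Approximators\\ for Which TD Learning Always Converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On-policy temporal difference (TD) learning converges in every environment when the approximator is linear. It has not been known which other approximators share this guarantee. We answer this question for the expected dynamics of analytic approximators that have no redundant parameters and depend on at least two dimensions of the state. With three or more parameters, the classical theorem has a converse: unless the function class lies in an affine space of its own dimension, some finite on-policy environment gives TD a periodic orbit. With two parameters there is exactly one exceptional family, the harmonic approximators, whose bounded trajectories always converge. We complete the classification by determining which parametrizations of an affine class converge. Finally, we show that for strongly nonlinear classes the failure is robust. For every positive discount factor there is an attracting limit cycle, which also traps sampled TD, in an environment with at most 15 more states than parameters. This applies to $\tanh$ networks of every width and depth.
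\end{abstract}

\section{Introduction}

Supervised learning has a basic guarantee that does not depend on the model: every bounded trajectory of the gradient flow of an analytic loss converges \citep{loj}. For temporal difference (TD) learning, comparable guarantees come in two forms. The approximator can be linear and the environment arbitrary \citep{tvr}, or the environment can be reversible and the approximator arbitrary \citep{ollivier}. \citet{bb} studied the ground between these cases. They bounded the limit inferior of the error for homogeneous approximators and proved convergence under a joint condition on conditioning and reversibility. They left open an exact description of when TD converges.

Later work has added sufficient conditions, such as lazy training or strong regularization. Necessary conditions have been lacking. The divergent spiral of \citet{tvr}, like its generalization by \citet{bb}, is an approximator designed to defeat a given environment. It says nothing about an approximator that someone else has chosen. Thus there could have been an architecture that learns its features and still converges in every environment.

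We fix the approximator first and ask whether any environment defeats it. Under two nondegeneracy assumptions we obtain a complete answer.
\begin{enumerate}
\item An approximator with $d\ge3$ parameters that converges in every environment is a reparametrized linear model with $d$ fixed features. For $d=2$, the convergent approximators are exactly the harmonic ones (Theorem~\ref{main}).
\item We give a necessary and sufficient condition for a reparametrized linear model to converge in every environment (Theorem~\ref{param}). The classification is the same for TD($\lambda$) and for $k$-step returns.
\item If the class curves in three directions and spans an infinite-dimensional space, then, under a slightly stronger nondegeneracy assumption, TD has attracting cycles at every positive discount factor (Theorem~\ref{attract}).
\end{enumerate}

\section{Setup}

\subsection{The expected dynamics}

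Let $X\subseteq\R^m$ be an open set of possible states. Let the parameter set $\Theta\subseteq\R^d$ be open, connected and simply connected. An \emph{approximator} is a real analytic function $V:\Theta\times X\to\R$ together with an analytic field $G(\theta)$ of symmetric positive definite matrices. Ordinary TD has $G=I$, and general $G$ allows a preconditioner. We write $V_x=V(\cdot,x)$.

An \emph{environment} consists of a finite set $S\subset X$, an irreducible aperiodic transition matrix $P$ on $S$ with stationary distribution $\mu$, rewards $R\in\R^S$, and a discount $\gamma\in[0,1)$. The expected on-policy TD(0) dynamics are
\begin{equation}\label{ode}
G(\theta)\dot\theta=\sum_{s\in S}\mu(s)\Big(R(s)+\gamma\sum_{s'}P(s,s')V_{s'}(\theta)-V_s(\theta)\Big)\nabla V_s(\theta).
\end{equation}
We regard the right side as a one-form on $\Theta$ and call it the \emph{TD form}. The true value function is $V^*=(I-\gamma P)^{-1}R$. The matrix $A=D_\mu(I-\gamma P)$, with $D_\mu=\diag(\mu)$, satisfies \citep{tvr}
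\begin{equation}\label{pos}
z^TAz\ge(1-\gamma)\|z\|_\mu^2\qquad(z\in\R^S).
\end{equation}

\subsection{Convergent approximators}

\begin{definition}[Convergent]
An approximator is \emph{convergent} if, in every environment, every trajectory of (\ref{ode}) that stays in a compact subset of $\Theta$ converges to a point.
\end{definition}

This asks only for what gradient descent provides. The limit need not be accurate, and escape from compact sets is allowed. If only reversible environments were admitted, every approximator would qualify, since (\ref{ode}) would be an analytic gradient flow. We make two assumptions throughout.

\begin{assumption}[No redundant parameters]\label{reg}
For every $\theta$, the $d$ functions $\partial_{\theta_i}V(\theta,\cdot)$ are linearly independent on $X$.
\end{assumption}

\begin{assumption}[Two state dimensions]\label{two}
For some $\theta$, the map $x\mapsto\nabla V_x(\theta)$ has rank at least two at some point.
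\end{assumption}

Assumption~\ref{reg} concerns all of $X$, so an environment may have far fewer than $d$ states. Our negative results are local in $\theta$, so for them it suffices that Assumption~\ref{reg} hold at one point. Assumption~\ref{two} implies $d\ge2$. For $d=1$ every bounded trajectory is monotone and converges.

\subsection{Three ingredients of an environment}\label{ingredients}

Fix $p\in\Theta$ and put $\Vb_x=V_x-V_x(p)$. Let $\F$ be the linear span of the functions $V_x$ on $\Theta$. Appendix~\ref{app:build} shows that any sum of the following terms is a limit of rescaled TD forms.
\begin{itemize}
\item \emph{Rewards} contribute $\dd q$, for any $q\in\F$.
\item \emph{Pins} contribute $-Ny\,\dd y$, where $N\ge0$ and $y=\Vb_s$ or $y=\Vb_s-\Vb_t$. They arise when the chain rests at $s$ or alternates between $s$ and $t$.
\item A \emph{loop} arises when the chain travels slowly around a smooth closed curve $\ell$ in $X$. It contributes
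\begin{equation}\label{loop}
\eta=\oint \big(\partial_t\Vb_{\ell(t)}\big)\,\dd V_{\ell(t)}\;dt .
\end{equation}
\end{itemize}
Using $d-2$ strong pins confines the parameters to a surface through $p$, which we call a \emph{slice}. On the slice, a loop produces a rotation with no damping to first order. The geometry of the approximator then decides stability.

\section{Convergence forces a linear function class}

\begin{definition}[Flat]
$V$ is \emph{flat} if $V(\theta,x)=v_0(x)+\phi(x)^Tu(\theta)$ for some $v_0:X\to\R$, $\phi:X\to\R^d$ and $u:\Theta\to\R^d$.
\end{definition}

A flat approximator learns no features: the span of its tangent features is the same at every $\theta$.

\begin{definition}[Harmonic]
$V$ is \emph{harmonic} if there is one analytic $\rho:\Theta\to(0,\infty)$ such that $\Div(\rho\grad V_x)=0$ for all $x$. Divergence and gradient are taken in the metric $G$.
\end{definition}

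\begin{theorem}\label{main}
\emph{(a)} If $d\ge3$, every convergent approximator is flat. \emph{(b)} If $d=2$, an approximator is convergent if and only if it is harmonic. In both cases, if the stated condition fails, then some environment has a nonconstant periodic orbit.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The idea for (a) is that a curved class admits a reward term $q$ with zero gradient and nonzero Hessian at $p$. Adding $c\,\dd q$ to a loop moves the two eigenvalues on the slice across the imaginary axis, unless the Hessian has zero trace on that slice. For $d\ge3$ there are too many slices for all these traces to vanish. For $d=2$ there is only one slice, and the trace condition becomes a Laplace equation.

The value estimates on $S$ oscillate along any nonconstant periodic orbit. Indeed, if they were constant, multiplying (\ref{ode}) by $\dot\theta$ would give $\dot\theta^TG\dot\theta=0$.

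\begin{remark}
The exceptional family contains models that do learn features. If $\theta\in\C\cong\R^2$ and $V_x$ is the real part of a holomorphic function of $\theta$, then $V$ is harmonic for $G=I$. For example, $\operatorname{Re}e^{\theta x}$ with $x\in\C$ is convergent, although its values span an infinite-dimensional space of functions.
\end{remark}

\section{The role of the parametrization}

For a flat approximator, Assumption~\ref{reg} makes $u$ a local diffeomorphism. Let $g=(Du\,G^{-1}Du^T)^{-1}$, and let $\partial_i$ denote differentiation in the local coordinate $u_i$. Then (\ref{ode}) is linear TD in $u$, preconditioned by $g^{-1}$.

\begin{theorem}\label{param}
A flat approximator with $d\ge3$ is convergent if and only if, for some analytic $\rho:\Theta\to(0,\infty)$, the metric $\hat g=\rho g$ satisfies one of the following identities throughout $\Theta$:
\[
\textup{(H)}\quad \partial_k\hat g_{ij}=\partial_i\hat g_{kj},
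\qquad\qquad
\textup{(K)}\quad \partial_k\hat g_{ij}+\partial_i\hat g_{jk}+\partial_j\hat g_{ki}=0 .
\]
In that case, trajectories that stay in a compact set converge exponentially, and their limiting values on $S$ are the linear TD solution. Otherwise some environment has a nonconstant periodic orbit.
\end{theorem}

The proof is in Appendix~\ref{app:param}. Theorems~\ref{main} and~\ref{param} together classify the convergent approximators. Since $G=Du^TDu$ gives $g=I$, they imply that \emph{for $d\ge3$, some preconditioner makes $V$ convergent if and only if $V$ is flat.}

Condition (H) says that $\hat g$ is locally a Hessian, so TD is mirror descent up to a change of time. Coordinatewise reparametrizations $u_i=u_i(\theta_i)$ with $G=I$ are examples. Condition (K) says that $\hat g$ is a Killing tensor: affinely parametrized lines have constant speed. It too occurs for ordinary TD. The approximator
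\begin{equation}\label{example}
V(\theta,x)=\frac{x_1e^{\theta_1}\cos\theta_2+x_2e^{\theta_1}\sin\theta_2+x_3\sin\theta_3}{\cos\theta_3},\qquad|\theta_3|<\frac\pi2,\quad G=I,
\end{equation}
satisfies (K), and does not satisfy (H) for any $\rho$ (Appendix~\ref{app:example}).

\subsection{Extension to multi-step returns}

\citet{bb} show that longer returns help a well-conditioned approximator in a fixed environment. When the algorithm is fixed first, they do not enlarge the convergent class.

\begin{corollary}\label{multi}
Fix $\lambda\in[0,1)$ or $k\ge1$. An approximator is convergent for TD($\lambda$), or for $k$-step TD, if and only if it is convergent for TD(0).
\end{corollary}

The proof is in Appendix~\ref{app:multi}.

\section{Attracting cycles at every discount factor}

The cycles above use discounts near one, and they may be unstable. Both restrictions disappear for more strongly nonlinear classes.

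\begin{definition}[Curvature directions]
Let $r_k(\theta)$ be the dimension of the span of the functions $\partial_\theta^\alpha V(\theta,\cdot)$ with $1\le|\alpha|\le k$. The number of \emph{curvature directions} of $V$ is $\max_\theta r_2(\theta)-d$.
\end{definition}

Flat approximators have no curvature directions, and two-parameter harmonic ones have at most two. Note also that $\dim\F$ equals the dimension of the span of the functions $V(\theta,\cdot)$.

\begin{theorem}\label{attract}
Let $X$ be connected. Suppose that at some $(\theta,x)$ the vector $\nabla V_x(\theta)$ and two of its directional derivatives in $x$ are linearly independent. Suppose that $V$ has at least three curvature directions. Fix any $\gamma\in(0,1)$ and any nonempty open $U\subseteq\Theta$.
\begin{enumerate}
\item[(a)] Some environment with discount $\gamma$ and at most $d+15$ states has a nonconstant periodic orbit in $U$.
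\item[(b)] If $\dim\F=\infty$, the orbit can be chosen hyperbolic and attracting. It then persists under small changes of $(P,R,\gamma)$.
\item[(c)] In the environment of (b), run sampled TD along a trajectory of the chain,
\[
\theta_{k+1}=\theta_k+\alpha_kG(\theta_k)^{-1}\nabla V_{s_k}(\theta_k)\big(R(s_k)+\gamma V_{s_{k+1}}(\theta_k)-V_{s_k}(\theta_k)\big),
\]
with deterministic nonincreasing steps satisfying $\sum\alpha_k=\infty$. There are a neighborhood of the orbit and a constant $C$, both independent of the steps, with the following property. From any $\theta_0$ in the neighborhood, with probability at least $1-C\sum\alpha_k^2$, the iterates stay in a compact set and the values on $S$ do not converge.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:attract}, replaces the long loop by a cycle of three states. We place these states so that almost all of the damping acts in one direction of the slice. A reward term cancels that damping, and a second reward term makes the resulting cycle stable.

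\begin{corollary}\label{nets}
The conclusions of Theorem~\ref{attract} hold for every fully connected $\tanh$ network with biases, input space $\R^m$ with $m\ge2$, and at least one hidden layer. The widths and depth are arbitrary, and $U$ is any nonempty open set of weights.
\end{corollary}

\section{Related work}

\subsection{Connections to guarantees for nonlinear TD}

Neural TD is known to converge, exactly or approximately, when the network stays near its linearization \citep{cai,agazzi,cayci}. In the mean-field regime, \citet{zhang} give guarantees at large output scale, and \citet{agazzi} prove optimality of the limit when one exists. \citet{settai} prove convergence when noise and regularization dominate the movement of the target. \citet{asadi} give a related sufficient condition for general models, and \citet{li} give finite-sample guarantees for feature learning by ReLU TD. These are all sufficient conditions. Theorem~\ref{attract} shows that a convergence guarantee for a fixed network of the kind in Corollary~\ref{nets} has to restrict the environment or the initialization, or else change the algorithm, as in \citet{maei}. To our knowledge, no converse to the theorem of \citet{tvr} for a general given approximator has been published.

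\subsection{Connections to mirror descent and classical geometry}

The sufficiency of (H) is essentially known. It is the Bregman argument used for mirror descent TD \citep{yu} and for Hessian game dynamics \citep{ms}. \citet{abb} characterize Hessian metrics by the existence of that particular Lyapunov function, whereas we prescribe no method of proof. The Hessian test for a parametrization appears in \citet{gws}, and the change of time in \citet{azulay}. For (K) we use the Lyapunov function of \citet{kras}.

Conformal classes satisfying (K) correspond to the classical quadratic line complexes. \citet{fm} study them, also by restricting to planes, in connection with wave equations. Example (\ref{example}) is a real form of the tetrahedral complex, which is on their list of conformally flat complexes. The positive half of Theorem~\ref{main}(b) applies the Bendixson--Dulac method.

\section{Discussion}

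Under Assumptions~\ref{reg} and~\ref{two}, we have determined the approximators for which TD has the basic convergence property of gradient descent. Beyond two parameters, none of them learns features.

The classification does not cover parametrizations that are redundant everywhere, or features that vary in only one state dimension. It quantifies over all discounts, and at a fixed discount we have only the obstruction in Theorem~\ref{attract}. Our environments are also adversarial: they mix slowly, may put large rewards on rare states, and need not have a representable value function. A natural next question is how much mixing, or how small an approximation error, suffices to exclude these cycles for a given amount of curvature.

\appendix

\section{Building environments with cycles}\label{app:build}

\subsection{Classical results}

Let $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Periodic orbits are always nonconstant. Limits of forms and vector fields are taken with all derivatives, uniformly on compact sets.

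\paragraph{Hopf bifurcation \citep{mm,kuz}.}
An analytic family of vector fields $Y_c$ has a \emph{Hopf point} at $c_0$ if two conditions hold. First, $Y_{c_0}$ has an equilibrium whose only eigenvalues on the imaginary axis are a simple pair $\pm i\omega\ne0$. Second, along the continued equilibrium, their real part $\alpha(c)$ has $\alpha'(c_0)\ne0$. Then there are periodic orbits arbitrarily near the equilibrium, for values of $c$ arbitrarily near $c_0$.

In the plane, take linear coordinates in which the Jacobian is $\omega J$. A further change of coordinates tangent to the identity gives $\dot r=ar^3+O(r^4)$. If $a\ne0$, there is a small hyperbolic periodic orbit for each $c$ near $c_0$ with $a\,\alpha(c)<0$, and it is attracting if $a<0$. Adding a vector field of order three changes $a$ by the mean, over the unit circle, of the radial component of its cubic part.

\paragraph{Singular perturbation \citep{anosov,fenichel}.}
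Consider a smooth system $\dot\xi=f_1(\xi,z,\epsilon)$, $\epsilon\dot z=f_2(\xi,z,\epsilon)$. Suppose that $f_2(\xi,z_0(\xi),0)=0$ for a smooth $z_0$, and that the eigenvalues of $\partial_zf_2$ there have negative real parts. If $\dot\xi=f_1(\xi,z_0(\xi),0)$ has a hyperbolic periodic orbit, then for small $\epsilon>0$ the full system has a nearby hyperbolic periodic orbit. The latter is attracting if the former is.

\medskip
Call a family $Y_c$ \emph{cyclic} if it has a Hopf point or one of its members has a hyperbolic periodic orbit. Constant families are allowed. Some member of a cyclic family has a periodic orbit. By the implicit function theorem, cyclicity persists under small perturbations of the family, as does the existence of an attracting hyperbolic orbit.

\begin{lemma}\label{funk}
Let $d\ge3$ and let $h\neq0$ be a homogeneous polynomial of even degree on a $d$-dimensional Euclidean space. For a dense open set of planes $E$, the mean of $h$ over the unit circle of $E$ is nonzero.
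\end{lemma}

\begin{proof}
Restrict $h$ to a three-dimensional subspace on which it is nonzero. By Funk's theorem, an even continuous function on $S^2$ with zero mean on every great circle vanishes \citep{helgason}. So the mean is nonzero for some $E$. It is an analytic function on the connected Grassmannian.
\end{proof}

\subsection{Realizing rewards, pins and loops}

Introduce a symbol $\varnothing$ with $V_\varnothing=0$, so that every pin has $y=\Vb_s-\Vb_t$ with $t\in X\cup\{\varnothing\}$. A \emph{circulation} on a finite set $S$ is a nonnegative matrix $Q$ in which each row has the same sum as the corresponding column.

\begin{lemma}\label{realize}
\emph{(i)} Let $Q$ be a circulation on $S$ and let $q=\sum_{s\in S}c_sV_s$. Then
\begin{equation}\label{circ}
\sum_{s,s'}Q(s,s')(\gamma\Vb_{s'}-\Vb_s)\,\dd V_s+\dd q
\end{equation}
is a limit of positive multiples of TD forms of environments with state set $S$ and discount $\gamma$.

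\emph{(ii)} Any sum of a loop, finitely many pins and a reward term is a limit of positive multiples of TD forms.

In both cases the reward term is realized exactly, so the statements also hold for families obtained by adding $c\,\dd q$.
\end{lemma}

\begin{proof}
(i) After adding a small constant to every entry, we may assume $Q>0$. Let $Q(s)$ be the row sums and $Z$ their total. Then $P(s,s')=Q(s,s')/Q(s)$ is irreducible and aperiodic, with $\mu(s)=Q(s)/Z$. Set
\[
R(s)=V_s(p)-\gamma\sum_{s'}P(s,s')V_{s'}(p)+c_s/Q(s).
\]
The TD form is (\ref{circ}) divided by $Z$.

(ii) Parametrize $\ell$ by $[0,1]$ and take $\gamma=1-n^{-2}$. Give weight one to each transition $\ell(k/n)\to\ell((k+1)/n)$. These transitions contribute a Riemann sum for (\ref{loop}), plus $O(1/n)$. Weight $Nn^2$ on $s\to s$ contributes $-N\Vb_s\,\dd V_s$. Weight $N$ on both $s\to t$ and $t\to s$ contributes $-N(\Vb_s-\Vb_t)\,\dd(V_s-V_t)+O(n^{-2})$. Add these circulations, apply (i), and let $n\to\infty$.
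\end{proof}

\subsection{Slices}

Let $y_j=\Vb_{s_j}-\Vb_{t_j}$, $1\le j\le d-2$, have independent differentials at $p$. Complete them to coordinates $(\xi,y)$ near $p$. The slice is $\Sigma=\{y=0\}$, with the metric induced by $G$, and we write $E=T_p\Sigma$. For $d=2$ it is just a neighborhood of $p$. The \emph{slice field} of a form $F$ is the vector field on $\Sigma$ dual to $F|_\Sigma$.

\begin{lemma}\label{lift}
Let $F_c$ be an analytic family of forms vanishing at $p$. Suppose that its slice fields have a Hopf point at $p$, or a hyperbolic periodic orbit. Then so do the fields $G^{-1}(F_c-N\sum_jy_j\,\dd y_j)$ for all large $N$. An attracting orbit remains attracting.
\end{lemma}

\begin{proof}
For a Hopf point, use a $G(p)$-orthonormal basis adapted to $E$. The Jacobian at $p$ is $B_c-N\diag(0,D)$, where $D$ is positive definite and the upper left $2\times2$ block of $B_c$ is the slice Jacobian. Divide its characteristic polynomial by $N^{d-2}\det D$. The result is polynomial in $1/N$, and at $1/N=0$ it is the characteristic polynomial of that block. So two eigenvalues converge, together with their $c$-derivatives, to those of the slice. The other eigenvalues, divided by $N$, converge to those of $-D$.

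For a periodic orbit, fix $c$, write $K=G^{-1}$ in the coordinates $(\xi,y)$, and put $\epsilon=1/N$ and $y=\epsilon z$. Then
\[
\dot\xi=K_{\xi\xi}F_\xi+K_{\xi y}(F_y-z),\qquad
\epsilon\dot z=K_{y\xi}F_\xi+K_{yy}(F_y-z),
\]
with coefficients evaluated at $(\xi,\epsilon z)$. At $\epsilon=0$ the fast Jacobian is $-K_{yy}$, and the reduced system is
\[
\dot\xi=(K_{\xi\xi}-K_{\xi y}K_{yy}^{-1}K_{y\xi})F_\xi=G_{\xi\xi}^{-1}F_\xi .
\]
This is the slice field, so the singular perturbation theorem applies.
\end{proof}

Let $\Theta_0$ be the set of $p$ for which $f(x):=\dd V_x(p)$ has rank at least two at some $x$. It is open and dense, by Assumption~\ref{two} and analyticity.

\begin{lemma}\label{planes}
For each $p\in\Theta_0$ there is a nonempty open set of planes $E$ with the following property. The plane $E$ is tangent to a slice, and the slice field of some loop vanishes at $p$ with Jacobian $\omega J$, $\omega\ne0$, in an orthonormal basis of $E$. Both signs of $\omega$ are available.
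\end{lemma}

\begin{proof}
Choose $x_0,v,w$ with $\partial_vf(x_0)$ and $\partial_wf(x_0)$ independent. By Assumption~\ref{reg}, the covectors $f(t)-f(x_0)$ with $t\in X\cup\{\varnothing\}$ span $(\R^d)^*$. Choose $t_1,\dots,t_{d-2}$ so that they complete these two derivatives to a basis, and let $E_0$ be the common kernel of the $f(t_j)-f(x_0)$. The map $x\mapsto f(x)|_{E_0}$ is a local diffeomorphism from $x_0+\operatorname{span}(v,w)$ to $E_0^*$ at $x_0$. For $E$ near $E_0$, the implicit function theorem therefore gives $s_j$ near $x_0$ with $f(s_j)|_E=f(t_j)|_E$. The pairs $(s_j,t_j)$ define a slice tangent to $E$.

Let $\ell$ be a small circle about $x_0$ in the directions $v,w$, and let $(f_1,f_2)$ be the components of $f|_E$ along $\ell$. The form $\eta$ vanishes at $p$, and its slice Jacobian has entries $\oint f_i\,df_j$. This matrix is skew, and its off-diagonal entry is the signed area enclosed by a Jordan curve. Reversing $\ell$ changes the sign.
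\end{proof}

\begin{lemma}\label{focus}
Take a slice as in Lemma~\ref{planes}. Suppose that a smooth one-form $\beta$ on $\Sigma$ satisfies
\begin{equation}\label{drift}
\Delta V_x+\beta(\grad V_x)=0\qquad\text{for all }x,
\end{equation}
where the operators are those of $\Sigma$. If $\dd\beta(p)\ne0$, then some environment has a hyperbolic periodic orbit.
\end{lemma}

\begin{proof}
The slice field of the loop is $Y=\oint(\partial_t\Vb_{\ell(t)})\grad V_{\ell(t)}\,dt$. By (\ref{drift}),
\[
\Div Y+\beta(Y)=\oint\tfrac12\,\partial_t|\grad V_{\ell(t)}|^2\,dt=0 .
\]
Use coordinates $\xi$ that are centered and orthonormal at $p$, and put $r=|\xi|$. Write $\dd\beta(p)=\kappa\,\dd\xi_1\wedge\dd\xi_2$. For a suitable quadratic polynomial $\psi$,
\[
\beta=\dd\psi+\tfrac\kappa2(\xi_1\dd\xi_2-\xi_2\dd\xi_1)+O(r^2).
\]
The divergence of $Y$ with respect to the measure $e^\psi\mathrm{vol}$ is therefore
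\[
(\dd\psi-\beta)(Y)=-\tfrac12\kappa\omega r^2+O(r^3).
\]
This expansion also holds in the coordinates in which $\dot r=ar^3+O(r^4)$. The divergence theorem on $\{r\le\delta\}$ gives $2\pi a\delta^4=-\frac\pi4\kappa\omega\delta^4+O(\delta^5)$. Hence $a=-\kappa\omega/8$.

Orient the loop so that $a>0$. Choose $x$ with $f(x)|_E\ne0$ and add the pin $-c\Vb_x\,\dd V_x$. The real part of the eigenvalues becomes $-\frac c2|f(x)|_E|^2$. So for small $c>0$ the slice field has a hyperbolic periodic orbit. Apply Lemmas~\ref{lift} and~\ref{realize}.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{app:main}

\subsection{Necessity}

Suppose that no environment has a periodic orbit. Let $p\in\Theta_0$, and let $q\in\F$ satisfy $\dd q(p)=0$, with Hessian $H$ at $p$. On a slice from Lemma~\ref{planes}, the slice field of $\eta+c\,\dd q$ has Jacobian $\omega J+cH|_E$. If $\operatorname{tr}(H|_E)\ne0$, then $c=0$ is a Hopf point, and Lemmas~\ref{lift} and~\ref{realize} give an environment with a periodic orbit. Thus
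\begin{equation}\label{trace}
\operatorname{tr}(H|_E)=0\qquad\text{for an open set of planes }E .
\end{equation}

\emph{The case $d\ge3$.} Lemma~\ref{funk} and (\ref{trace}) give $H=0$. Choose $x_1,\dots,x_d$ such that $u_i=V_{x_i}$ are coordinates on a ball in $\Theta_0$. For any $x$ and any $p$ in the ball, the function $V_x-\sum_i\partial_{u_i}V_x(p)\,u_i$ belongs to $\F$ and is critical at $p$. So the Hessian of $V_x$ in the coordinates $u$ vanishes throughout the ball, and there $V_x=v_0(x)+\phi(x)^Tu$. By analyticity this identity holds on $\Theta$.

\emph{The case $d=2$.} Now (\ref{trace}) says that the functional $q\mapsto\Delta q(p)$ vanishes on the kernel of $q\mapsto\dd q(p)$. So (\ref{drift}) holds on $\Theta_0$ for a unique $\beta$. Near any point of $\Theta$, we can solve (\ref{drift}) for $\beta$ using two functions $V_x$ with independent differentials. This extends $\beta$ analytically to $\Theta$, and (\ref{drift}) extends by density. Lemma~\ref{focus} gives $\dd\beta=0$. Since $\Theta$ is simply connected, $\beta=\dd\log\rho$, and (\ref{drift}) becomes $\Div(\rho\grad V_x)=0$.

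\subsection{Harmonic approximators converge}

Let $d=2$, let $V$ be harmonic, and let $Y$ be the TD field of any environment. By harmonicity and (\ref{pos}),
\begin{equation}\label{dulac}
\Div(\rho Y)=-\rho\sum_{s,s'}A_{ss'}\langle\grad V_s,\grad V_{s'}\rangle\le-(1-\gamma)\rho\sum_s\mu(s)|\grad V_s|^2 .
\end{equation}
If every $V_s$ is constant, then $Y=0$. Otherwise, a nonconstant $V_s$ has isolated critical points. Indeed, in orthonormal coordinates its lowest nonconstant Taylor term is a harmonic polynomial in two variables, whose gradient has norm proportional to a power of $r$. So $\Div(\rho Y)<0$ outside a discrete set.

Let $\Omega$ be the limit set of a trajectory that stays in a compact set. Suppose that $p\in\Omega$ and $Y(p)\ne0$. Take a flow box $(-1,1)^2$ centered at $p$, with horizontal orbits. Successive crossings $p_n$ of the vertical axis are monotone, as in the Poincar\'e--Bendixson theorem, so $p_n\to p$. The orbit from $p_n$ to $p_{n+1}$ and the vertical segment between them form a Jordan curve. Its interior lies in $\Theta$, by simple connectivity. The flux of $\rho Y$ through the curve tends to zero. But for large $n$ the curve separates the strips $(-1,1)\times(\frac12,1)$ and $(-1,1)\times(-1,-\frac12)$, so its interior contains one of them. By (\ref{dulac}), the flux is at most a negative constant. This contradiction shows that $\Omega$ consists of equilibria.

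If the connected set $\Omega$ is not a single point, it contains a non-isolated equilibrium $p$ at which $\Div(\rho Y)<0$. The Jacobian of $Y$ at $p$ has negative trace, so one component of $Y$ has a regular analytic zero curve through $p$. The other component has a non-isolated zero on this curve and hence vanishes on it. In coordinates in which the curve is $\{\xi_2=0\}$, we get $Y=\xi_2\,(b_1,b_2)$ with $b_2(p)<0$. On any trajectory that comes close enough to $p$, the coordinate $\xi_2$ decays exponentially and $|\dot\xi_1|\le C|\xi_2|$. Such a trajectory converges, which is a contradiction. \qed

\section{Proof of Theorem~\ref{param}}\label{app:param}

\subsection{Sufficiency}

Let $\Phi$ have rows $\phi(s)^T$ for $s\in S$, and put $\bar A=\Phi^TA\Phi$. By (\ref{pos}), $\bar A$ has the same range as $\Phi^T$. So the TD form, in the coordinates $u$, is $F=-\bar A(u-u^*)$ for some $u^*\in\R^d$. On a compact set, $\rho$ lies between positive constants, and after a change of time $\dot u=v:=\hat g^{-1}F$. Positive constants $c,C$ below depend on the compact set and the environment.

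Let $W=F^T\hat g^{-1}F$. We can write $F=\Phi^T\zeta$ with $|\zeta|\le C|F|$. Then $W=\zeta^T\Phi v\le C\sqrt W\,|\Phi v|$. Together with (\ref{pos}), this gives $v^T\bar Av\ge cW$, so
\begin{equation}\label{energy}
\dot W=-2v^T\bar Av-(\partial_v\hat g)(v,v)\le-cW-(\partial_v\hat g)(v,v).
\end{equation}
Under (K) the last term is zero, and $W$ decays exponentially.

Under (H) the form $\sum_{ij}\hat g_{ij}(u_j-u_j^*)\,\dd u_i$ is closed, so it equals $\dd L$ for a function $L$ on $\Theta$. Then $\dot L=-(u-u^*)^T\bar A(u-u^*)\le-cW$. Since $L$ is bounded along the trajectory, $W$ takes arbitrarily small values. The last term of (\ref{energy}) is $O(W^{3/2})$, so $W$ decays exponentially once it is small enough.

In both cases $|\dot\theta|$ decays exponentially. At the limit $F=0$, which is the linear TD equation.

\subsection{Necessity}

Suppose that no environment has a periodic orbit. Slices are now pieces of affine planes in $u$. For any affine plane $\Sigma$, use affine coordinates on it and let $g$ denote the restricted metric. Define
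\[
b^\Sigma=\sum_{i,j,k\le2}g^{ij}(\partial_jg_{ik})\,\dd u_k .
\]
Since $\sum_j\partial_jg^{ij}=-\sum_kg^{ik}b^\Sigma_k$, every affine function satisfies (\ref{drift}) with $\beta=b^\Sigma-\frac12\dd\log\det g$. By Lemma~\ref{focus}, $\dd b^\Sigma(p)=0$ for each $p\in\Theta_0$ and an open set of planes through $p$. This condition is rational in a basis of the plane, and $\Theta_0$ is dense. Hence
\begin{equation}\label{closed}
\dd b^\Sigma=0\qquad\text{on every affine plane }\Sigma .
\end{equation}

\emph{Step 1: an identity on null vectors.} Fix a point, and choose linear coordinates in which $g=I$ there. For $n\in\C^d$ define
\[
a_l(n)=(\partial_lg)(n,n),\quad c_l(n)=(\partial_ng)(n,e_l),\quad t(n)=a(n)-c(n),\quad \chi(n)=(\partial_ng)(n,n).
\]
All products are complex bilinear, so $a\cdot n=c\cdot n=\chi$. We claim that
\begin{equation}\label{null}
n\cdot n=0\quad\Longrightarrow\quad\chi(n)\;t(n)\wedge n=0 .
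\end{equation}
First let $d=3$. For a plane with real unit normal $n$, put $\Pi=I-nn^T$. Summing over repeated indices, with $\varepsilon$ the alternating symbol, (\ref{closed}) reads
\[
\varepsilon_{lkm}n_m\big[\Pi_{ij}\,\partial_l\partial_jg_{ik}-\Pi_{ii'}\Pi_{jj'}\,(\partial_lg_{i'j'})(\partial_jg_{ik})\big]=0 .
\]
The terms have degrees 1, 3 and 5 in $n$. Multiplying the lower ones by powers of $n\cdot n$ gives a homogeneous polynomial that vanishes on $\R^3$, and hence on $\C^3$. When $n\cdot n=0$, only the original quintic term remains. It gives $\det(a,c,n)=0$, that is, $\det(t,c,n)=0$. Both $t$ and $n$ lie in $n^\perp$, and if $\chi\ne0$ then $c$ does not. So $t\wedge n=0$.

For general $d$, let $n=x+iy$ be null with $\chi(n)\ne0$. The real vectors $x,y$ are orthogonal and have equal length. For a real unit vector $z\perp x,y$, the previous case applied in $\operatorname{span}(x,y,z)$ gives $t\cdot z=0$. Such $z$ together with $n$ span $n^\perp$, and $t\cdot n=0$. This proves (\ref{null}).

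\emph{Step 2: two alternatives.} For $d\ge3$ the polynomial $n\cdot n$ is irreducible. By (\ref{null}) and the Nullstellensatz, it divides either $\chi$ or every component of $t\wedge n$. In the first case, polarization gives a covector $\sigma$ with
\begin{equation}\label{cK}
\partial_kg_{ij}+\partial_ig_{jk}+\partial_jg_{ki}=\sigma_kg_{ij}+\sigma_ig_{jk}+\sigma_jg_{ki}.
\end{equation}
In the second case, let $T(z,v;w)=(\partial_zg)(v,w)-(\partial_vg)(z,w)$, so that $t(n)\cdot z=T(z,n;n)$. For every real orthonormal triple $x,y,z$ we have $T(z,x+iy;x+iy)=0$. Therefore the quadratic form $v\mapsto T(z,v;v)$ on $z^\perp$ equals $\tau(z)|v|^2$, where $\tau(z)=\frac1{d-1}\sum_iT(z,e_i;e_i)$ is linear. Put
\[
T'(z,v;w)=T(z,v;w)-\tau(z)g(v,w)+\tau(v)g(z,w).
\]
Then $T'(z,v;v)=0$ for $z\perp v$ and for $z=v$, and hence for all $z$. So $T'$ is totally antisymmetric. Its cyclic sum is zero by its definition, so $T'=0$. That is,
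\begin{equation}\label{cH}
\partial_kg_{ij}-\partial_ig_{kj}=\tau_kg_{ij}-\tau_ig_{kj}.
\end{equation}

\emph{Step 3: the scalar factor.} Tracing (\ref{cK}) and (\ref{cH}) with $g^{ij}$ gives formulas for $\sigma$ and $\tau$. Use these formulas to define them as analytic forms on all of $\Theta$. The closed sets on which (\ref{cK}) and (\ref{cH}) hold cover $\Theta$, so one of them has interior. By analyticity that identity holds everywhere. Restrict it to an affine plane $\Sigma$ and take the trace there. This gives, respectively,
\[
4\sigma|_\Sigma=\dd\log\det(g|_\Sigma)+2b^\Sigma
\qquad\text{or}\qquad
\tau|_\Sigma=\dd\log\det(g|_\Sigma)-b^\Sigma .
\]
By (\ref{closed}), the relevant form $\sigma$ or $\tau$ is closed, so it equals $-\dd\log\rho$. Then $\rho g$ satisfies (K) or (H), respectively. \qed

\subsection{Verification of example (\ref{example})}\label{app:example}

Here $u_1+iu_2=e^{\theta_1+i\theta_2}\sqrt{1+u_3^2}$ and $u_3=\tan\theta_3$. Multiplying $g=\sum_i\dd\theta_i^2$ by $\rho=(u_1^2+u_2^2)(1+u_3^2)$ gives
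\[
\hat g=\dd u_1^2+\dd u_2^2+(u_3\dd u_1-u_1\dd u_3)^2+(u_3\dd u_2-u_2\dd u_3)^2 .
\]
Each term is constant along affinely parametrized lines, so (K) holds. If a positive multiple of $\hat g$ satisfied (H), then the same multiple of $\zeta=\hat g(e_1+e_3,\cdot)$ would be closed, forcing $\zeta\wedge\dd\zeta=0$. But at $u_3=0$ we have $\zeta\wedge\dd\zeta=3u_2\,\dd u_1\wedge\dd u_2\wedge\dd u_3$.

\section{Proof of Theorem~\ref{attract} and Corollary~\ref{nets}}\label{app:attract}

\subsection{Two algebraic lemmas}

Call $p$ \emph{generic} if every $r_k$ attains its maximum at $p$. By analyticity, almost every point is generic. Put $h_k=r_k(p)-r_{k-1}(p)$, with $r_0=0$. By duality, $h_k$ is the dimension of the space of degree $k$ Taylor terms of those $q\in\F$ whose derivatives of orders $1,\dots,k-1$ vanish at $p$.

\begin{lemma}\label{jets}
Let $p$ be generic. If $\dim\F=\infty$, then $h_k\ge1$ for all $k\ge1$. If $h_2\le2$, then $r_k(p)=O(k)$.
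\end{lemma}

\begin{proof}
Let $I_k$ consist of the homogeneous polynomials $\pi$ of degree $k$ such that $\pi(\partial_\theta)V(p,\cdot)$ is a combination of derivatives of orders $1,\dots,k-1$. Since $r_k$ is constant near $p$, each such relation extends to nearby $\theta$ with analytic coefficients. Differentiating the extended relation shows that $I=\bigoplus_kI_k$ is an ideal of the polynomial ring. The degree $k$ part of the quotient has dimension $h_k$.

If some $h_k$ is zero, then so are all later ones. Every $q\in\F$ is then determined by a fixed finite jet at $p$, so $\dim\F<\infty$. For the second claim we use a special case of Macaulay's bound \citep[Theorem~4.2.10]{bh}: in a graded quotient of a polynomial ring, $h_k\le k$ implies $h_{k+1}\le h_k$. Thus $h_2\le2$ gives $h_k\le2$ for all $k\ge2$.
\end{proof}

\begin{lemma}\label{square}
Let $H_1,H_2,H_3$ be linearly independent quadratic forms on $\R^d$. For a dense open set of planes $E$, some linear combination of them restricts on $E$ to the square of a nonzero linear form.
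\end{lemma}

\begin{proof}
Write $H=(H_1,H_2,H_3)$, and let $H(v,w)$ be its polarization. If $\det(H(v),H(v,w),H(w))$ is not identically zero, then on a dense open set of planes the $H_i$ span all quadratic forms.

Otherwise, choose $v$ such that $H(v)\ne0$ and $H(v,w)$ is not parallel to $H(v)$ for some $w$. Such a $v$ exists, since otherwise the direction of $H$ would be locally constant, contradicting independence. Change basis in $\R^3$ so that $H(v)=(0,0,1)$. The linear forms $l_i=H_i(v,\cdot)$, $i=1,2$, are not both zero, and the vanishing determinant reads $l_1H_2=l_2H_1$. Since $H_1,H_2$ are independent, so are $l_1,l_2$. Hence $H_i=l\,l_i$ for a linear form $l\ne0$. On any plane where $l_1,l_2$ are independent and $l\neq0$, the span of $H_1,H_2$ contains $l^2$.
\end{proof}

\subsection{Parts (a) and (b)}

The independence hypothesis implies $d\ge3$. Choose a generic $p\in U$ such that $f(x)=\dd V_x(p)$, $\partial_vf(x)$ and $\partial_wf(x)$ are independent for some $x,v,w$.

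\emph{The slice.} For each $j\le d-2$, consider
\[
\det\big(f(s_1),\dots,f(s_{d-2}),\partial_vf(s_j),\partial_wf(s_j)\big).
\]
This is analytic on the connected set $X^{d-2}$. It is not identically zero: take $s_j=x$ and complete to a basis using Assumption~\ref{reg}. Choose $s_1,\dots,s_{d-2}$ at which all these determinants are nonzero, and let $E_0=\bigcap_j\ker f(s_j)$. Each $s_j$ is a regular zero of $x\mapsto f(x)|_{E_0}$, and regular zeros persist. So every $E$ near $E_0$ is tangent to a slice $\Sigma$ given by pins $y_j=\Vb_{s_j}$, and the image of $f|_E$ contains a neighborhood of zero.

Since $h_2\ge3$, Lemma~\ref{square} lets us choose such an $E$, an orthonormal basis of it, and $q_2\in\F$ with $\dd q_2(p)=0$ and Hessian $\diag(1,0)$ on $E$. In case (b), Lemma~\ref{jets} gives $q_4\in\F$ whose first nonconstant Taylor term at $p$ is quartic. By Lemma~\ref{funk}, we may also require that this term have nonzero mean over the unit circle of $E$.

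The derivatives of orders 1 to 4 along $\Sigma$ at $p$ form a space of dimension 14. So we can replace $q_2$ and $q_4$, without changing these derivatives, by combinations of one set of at most 14 functions $V_x$. Subtracting combinations of the $V_{s_j}$, which are constant on $\Sigma$, restores $\dd q_2(p)=\dd q_4(p)=0$.

\emph{The three-cycle.} Let $z_1,z_2,z_3\in\R^2$ have length $\sqrt{2/3}$, each obtained from the previous one by rotation through $-2\pi/3$. With indices modulo 3,
\[
\sum_iz_iz_i^T=I,\qquad\sum_iz_iz_{i+1}^T=-\tfrac12I+\tfrac{\sqrt3}2J .
\]
For $\epsilon\in(0,1)$, define $M=\diag(m_1,m_2)$ by $(1+\frac\gamma2)m_2^2=\epsilon$ and $\frac{\sqrt3}2\gamma m_1m_2=1$. For a large enough weight $\nu$ there are states $x_i$ with $\sqrt\nu f(x_i)|_E=Mz_i$. Let $F$ be the form (\ref{circ}) with weight $\nu$ on each transition $x_i\to x_{i+1}$ and $q=0$. Its slice Jacobian at $p$ is
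\[
\sum_iMz_i(\gamma z_{i+1}-z_i)^TM=J-\diag(\Lambda,\epsilon),\qquad\Lambda=(1+\tfrac\gamma2)m_1^2 .
\]
So the slice fields of $F+c\,\dd q_2$ have a Hopf point at $c=\Lambda+\epsilon$, where the Jacobian is $J+\diag(\epsilon,-\epsilon)$.

In case (b), also add $c'\dd q_4$. This does not change the linear or quadratic terms of the slice field, so the coefficient $a$ is affine in $c'$. The slope depends only on $q_4$, the metric and the Jacobian. As $\epsilon\to0$, the linear coordinates that normalize the Jacobian can be chosen to tend to the identity. The slope then tends to four times the circular mean of the quartic term of $q_4$, which is nonzero. Fix a small $\epsilon$, and then choose $c'$ so that $a<0$. For $c$ slightly above $\Lambda+\epsilon$, the slice field has a small attracting hyperbolic orbit.

\emph{The environment.} A pin $-N\Vb_{s_j}\dd V_{s_j}$ is the form (\ref{circ}) for weight $N/(1-\gamma)$ on $s_j\to s_j$. Lemmas~\ref{lift} and~\ref{realize}(i) now give the required environment, with discount $\gamma$ and at most $(d-2)+3+14$ states. The orbit can be placed arbitrarily near $p$. The covectors $f(s_j)$ and $f(x_i)$ span $(\R^d)^*$, so we may also assume that $\theta\mapsto(V_s(\theta))_{s\in S}$ is an embedding near the orbit.

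\subsection{Part (c)}

We use the Poisson equation method of \citet{bmp}. By enlarging $C$, we may assume that $\delta=\sum\alpha_k^2$ is small. Let $Y$ be the TD field, $\varphi_t$ its flow, and $\Gamma$ the orbit. For large fixed $T$, the function $L(\theta)=\int_0^T\operatorname{dist}(\varphi_t\theta,\Gamma)^2dt$ is smooth near $\Gamma$, is comparable to $\operatorname{dist}(\theta,\Gamma)^2$, and satisfies $\nabla L\cdot Y\le-cL$. Within that neighborhood, take a small compact set $B=\{L\le L_0\}$ on which $Y\ne0$ and the value map is injective. Let $\tau$ be the first exit time from $B$, and suppose that $L(\theta_0)<L_0/2$.

Write the update as $\theta_{k+1}=\theta_k+\alpha_kH(\theta_k,Z_k)$. Here $Z_k=(s_k,s_{k+1})$ is a finite irreducible chain, with transition operator $\Pi$. Any smooth $\psi(\theta,z)$ with zero stationary mean can be written as $\psi=\hat\psi-\Pi\hat\psi$, with $\hat\psi$ smooth in $\theta$. For $k\ge1$,
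\[
\psi(\theta_k,Z_k)=\big[\hat\psi(\theta_k,Z_k)-\Pi\hat\psi(\theta_k,Z_{k-1})\big]+\big[\Pi\hat\psi(\theta_k,Z_{k-1})-\Pi\hat\psi(\theta_k,Z_k)\big].
\]
Before time $\tau$, the first bracket is a bounded martingale difference. Summation by parts shows that the $\alpha_k$-weighted partial sums of the second bracket converge and are $O(\alpha_0+\delta)$. Hence $S_n=\sum_{k<n\wedge\tau}\alpha_k\psi(\theta_k,Z_k)$ converges almost surely, and $\mathbb E\sup_n|S_n|^2\le C\delta$ by Doob's inequality.

Take $\psi=\nabla L\cdot(H-Y)$. For $k<\tau$,
\[
L(\theta_{k+1})\le(1-c\alpha_k)L(\theta_k)+\alpha_k\psi(\theta_k,Z_k)+C\alpha_k^2 .
\]
Iterating and summing by parts gives $L(\theta_n)\le L(\theta_0)+2\sup_j|S_j|+C\delta$ for $n\le\tau$. Thus $\mathbb P(\tau<\infty)\le C\delta$.

Now take $\psi=H-Y$. On $\{\tau=\infty\}$, the sequence $\theta_n-\sum_{k<n}\alpha_kY(\theta_k)$ converges almost surely. If $\theta_n$ converged, then $\sum\alpha_k=\infty$ would force $Y$ to vanish at the limit, which is impossible in $B$. Since the value map is injective on the compact set $B$, the values do not converge either. \qed

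\subsection{Neural networks}

\citet{feff} proves that, within an open dense set of weights, a fully connected $\tanh$ network is determined by its input-output map up to permutations and sign changes of hidden units. (Applying the injective activation at the output does not affect this.) If $\max r_1<d$, the constant rank theorem would give a curve of weights in that set representing one function. So $r_1=d$ on an open dense set, and we take $\Theta$ to be a ball in $U$ on which this holds.

Let $(w,b)$ be the weights and bias of one unit in the first layer. They enter $V$ only through $w^Tx+b$, so
\[
\partial_w^\alpha\partial_b^{\,k-|\alpha|}V=x^\alpha\,\partial_b^kV\qquad(|\alpha|\le k).
\]
For $k=1$, three components of $\nabla V_x$ are $(\partial_bV)(1,x_1,x_2)$. This gives the independence hypothesis of Theorem~\ref{attract} wherever $\partial_bV\ne0$. For positive weights, $V$ is a bounded nonconstant function of $b$, so no $\partial_b^kV$ vanishes identically. By analyticity, $r_k\ge\binom{k+2}2$ at generic points. Therefore $\dim\F=\infty$, and Lemma~\ref{jets} gives $h_2\ge3$. This proves Corollary~\ref{nets}. \qed

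\section{Proof of Corollary~\ref{multi}}\label{app:multi}

Let $w(z)=(1-\lambda z)^{-1}$ for TD($\lambda$), and $w(z)=1+z+\dots+z^{k-1}$ for $k$-step TD. The expected dynamics are (\ref{ode}) with the residual $R+\gamma PV-V$ multiplied by $w(\gamma P)$ \citep{tvr,bb}. We have $w(\gamma P)(I-\gamma P)=I-\gamma'P'$, where $\gamma'\in[0,1)$ and $P'$ is a convex combination of positive powers of $P$. So these are the TD(0) dynamics of another environment, and convergence for TD(0) carries over.

Conversely, suppose that $V$ is not convergent for TD(0). Every periodic orbit in Appendices~\ref{app:main} and~\ref{app:param} was obtained from a cyclic family of environments $(P,R_c,\gamma)$ with $\gamma>0$, so $V$ has such a family. For small $\epsilon>0$, set
\[
h=\frac{\epsilon}{\gamma+\epsilon(1-\gamma)},\qquad\gamma_\epsilon=\frac{\gamma}{\gamma+\epsilon(1-\gamma)},\qquad P_\epsilon=(1-\epsilon)I+\epsilon P .
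\]
Then $P_\epsilon$ has stationary distribution $\mu$, and $I-\gamma_\epsilon P_\epsilon=h(I-\gamma P)$. In the environment $(P_\epsilon,hR_c,\gamma_\epsilon)$, the multi-step residual is $h\,w(\gamma_\epsilon P_\epsilon)(R_c+\gamma PV-V)$. Divided by $h\,w(1)$, it tends to the original residual as $\epsilon\to0$. So the multi-step family is cyclic for small $\epsilon$. \qed

\end{document}
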